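# Generalization of Data-driven Projection Generation with Logarithmic Dependence on the Problem Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training instances are needed to learn a model that projects a quadratic programming (QP) problem with $N$ variables and $M$ constraints onto $K$ variables. Existing uniform guarantees require a number of instances polynomial in $N$. We prove a bound in which the output layer of the model depends on $N$ and $M$ only through logarithms, provided that the projected problems have bounded solutions and multipliers. The Hessians may vary across instances and are bounded only in spectral norm. Convex quadratic constraints are also allowed. For a shared projection, the sample complexity falls from $\tilde O(NK^2/\epsilon^2)$ to $\tilde O(K^2/\epsilon^2)$. Lower bounds show that the logarithms of $N$ and $M$ are necessary and that the exponent of $K$ is optimal. We also show that the covering-number theorem of Iwata and Futami, which does not control the multipliers, fails as stated. Under their assumptions, our theorem holds for every positive feasibility tolerance.

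## 1 Introduction

Large quadratic programs are solved repeatedly in regression, portfolio selection, and control. One way to reduce the cost is to restrict the variables to a low-dimensional subspace and pass the smaller problem to a solver. The subspace can be random [5], learned once for a family of instances [2, 4], or generated for each instance by a neural network [1, 3].

For generated projections, Iwata and Futami [1] stated a generalization bound in terms of a covering number of the network class. For $W$ parameters and $D$ training instances, they derived the rate $\tilde O(\sqrt{NKW/D})$. For a single shared projection, the pseudo-dimension analysis of Nguyen and Nguyen [4] gives $\tilde O(\sqrt{NK^2/D})$. These rates are informative only when there are more training instances than variables, although projection is intended for very large $N$.

We remove this requirement. The solver sees a projection matrix $P$ only through $P^\top QP$, $P^\top c$, and the projected constraints. We cover these projected data directly, which takes far fewer points than covering $P$. The main difficulty is $P^\top QP$, because $Q$ changes with the instance and may have trace of order $N$.

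The paper makes four contributions.

1. We prove a generalization bound for generated projections in which the output layer costs only logarithmic factors in the problem size (Theorem 4.3).
2. For a shared projection and a common strongly convex Hessian, we obtain the rate $\sqrt{K\log M/D}$, which is sharp up to a factor $\log D$ (Theorem 4.4).
3. We give lower bounds for the dependence on $K$, $N$, $M$, and the norm of the output layer. The size enters through $\log N+\log M$ for linear constraints and through $\log N\cdot\log M$ for quadratic constraints (Theorem 4.5).
4. We give a counterexample to the theorem of [1] (Proposition 4.6) and recover a corrected form as a special case.

## 2 Related work

For shared projections of linear programs (LPs), Sakaue and Oki [2] bounded the pseudo-dimension between $\Omega(NK)$ and $O(NK^2\log MK)$. Nguyen and Nguyen [4] proved the upper bound $O(NK\min\{M,K\log M\})$ for convex QPs. Network-generated projections are analyzed in [1, 3, 4], and general bilevel tuning in [6, 7]. These rates grow with the number of learned parameters. For LPs over a fixed feasible region, [8, 9] obtain fast rates for recovering exact optimizers, with a reduced dimension determined by the instance family. We keep $K$ prescribed and let all problem data vary.

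Dimension-free bounds are known for principal component analysis [16] and multitask subspace learning [10], where the loss depends on inner products with bounded vectors. Theorem 4.5 shows that no dimension-free uniform bound exists once the Hessian varies.

Our proofs use several earlier ideas. Turning a mistake bound into a cover follows Zhang [11]. The matrix potential comes from [12], and the logarithmic complexity of quadratic measurements is known from quantum state learning [13, 14]. Layerwise covering follows [15], and linearization in the orthogonal projector is used in [16]. The use of codes in uniform-convergence lower bounds follows Feldman [17]. Our constructions also draw on LP decoding [18] and the block fingerprinting protocol of [19].

## 3 Framework

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. The symbol $C$ and the relations $\lesssim,\gtrsim$ involve universal constants only. We set $\operatorname{rms}_d t_d=(D^{-1}\sum_{d=1}^D t_d^2)^{1/2}$. Suprema are assumed measurable.

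### 3.1 Problem Formulation

An instance $\pi\in\varPi$ is a problem

$$
\min_{x\in\mathbb R^N}\ q(x):=\tfrac12x^\top Qx+c^\top x
\quad\text{s.t.}\quad
q_m(x):=\tfrac12x^\top S_mx+a_m^\top x\le b_m\quad(m\in[M]),
$$

where $Q$ and all $S_m$ are symmetric positive semidefinite. Let $J$ bound the number of nonzero matrices among $Q,S_1,\dots,S_M$. The QPs of [1] have $S_m=0$ and $J=1$, and LPs have $J=0$. Instances of different sizes are padded with zeros.

For $P\in\mathbb R^{N\times K}$, the projected value and Lagrangian are

$$
u(P,\pi)=\min_{y\in\mathbb R^K}\{q(Py): q_m(Py)\le b_m\ \forall m\},
\qquad
\mathcal L_P(y,\lambda)=q(Py)+\sum_m\lambda_m\bigl(q_m(Py)-b_m\bigr).
$$

A *multiplier* is a vector $\lambda\ge0$ with $u(P,\pi)=\inf_y\mathcal L_P(y,\lambda)$. The value and the multipliers depend only on the column space of $P$.

### 3.2 Projection Generation Models

Let $\mathcal G$ be a class of maps $g:\varPi\to\mathbb R^{H\times K}$ with $\|g(\pi)\|\le1$. Fix $U_0\in\mathbb R^{N\times H}$ with $\|U_0\|\le1$ and a radius $\omega\ge0$. The model class $\mathcal F$ is any set of maps

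$$
f(\pi)=Ug(\pi),\qquad g\in\mathcal G,\qquad U\in\mathcal U:=\{U:\|U\|\le1,\ \|U-U_0\|_F\le\omega\}. \tag{1}
$$

This form includes three cases.

- **Any bounded class.** After rescaling, take $U=U_0=I_N$, $\omega=0$, and $\mathcal G=\mathcal F$.
- **A shared orthonormal projection.** Take $g=I_K$, $U_0=0$, and $\omega=\sqrt K$.
- **A network with a linear output layer.** If $f(\pi)=\sum_{i=1}^h z_i(\pi)P_i$, take $U=[P_1,\dots,P_h]$ and $g=z\otimes I_K$.

## 4 Theoretical Analysis

Let $\pi_1,\dots,\pi_D$, with $D\ge2$, be drawn independently from a distribution $\mathcal D$ on $\varPi$. The generalization gap is

$$
\Gamma=\sup_{f\in\mathcal F}\Bigl|\frac1D\sum_{d=1}^Du(f(\pi_d),\pi_d)-\mathbb E_{\pi\sim\mathcal D}\,u(f(\pi),\pi)\Bigr|.
$$

**Assumption 4.1.** **i)** Every instance satisfies $\|Q\|\le Q_0$, $\|c\|\le c_0$, $\|S_m\|\le S_0$, and $\|a_m\|\le1$. **ii)** For every $f\in\mathcal F$ and $\pi\in\varPi$, the projected problem has value in $[-B,B]$, a minimizer with $\|y\|\le R$, and a multiplier with $\|\lambda\|_1\le\Lambda$.

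The bound on $a_m$ is only a normalization of the constraints. Put

$$
G=(Q_0+\Lambda S_0)R^2+(c_0+\Lambda)R.
$$

Since $|u|\le G$, we take $0<B\le G$. Part i) is weaker than the norm bounds of [1]. The following proposition obtains part ii) from their remaining assumptions.

**Proposition 4.2.** *Suppose that part i) holds and that, for all $f$ and $\pi$, we have $Q\succeq\sigma_QI$, $\sigma_{\min}(f(\pi))\ge\sigma_P$, and $|u(f(\pi),\pi)|\le B$, where $\sigma_Q,\sigma_P>0$. Let $\tau>0$ and*

$$
R=\frac{c_0+\sqrt{c_0^2+2\sigma_QB}}{\sigma_Q\sigma_P}.
$$

*(a) If all $b_m\ge\tau$, then part ii) holds with $\Lambda=B/\tau$.*

*(b) With no condition on $b$, part ii) holds for the problems with feasibility tolerance $\tau$, that is, with $b_m$ replaced by $b_m+\tau$. The constants are $R$, $B'=\max\{B,c_0^2/(2\sigma_Q)\}$, and $\Lambda=2B'/\tau$.*

Let $\mathcal N_2(\epsilon,\mathcal G,D)$ be the supremum, over samples of size $D$, of the $\epsilon$-covering number of $\mathcal G$ in the pseudo-metric $\operatorname{rms}_d\|g(\pi_d)-g'(\pi_d)\|$. Covers have their centers in the class. Define

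$$
\kappa=K+\log(M+2)+\bigl(K+\log(DJ)\bigr)\log(NH+1),
$$

where the last term is omitted if $J=0$. Our main result is proved in Appendix A.

**Theorem 4.3.** *Let $\mathcal F$ have the form (1) and satisfy Assumption 4.1. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Gamma\lesssim
\inf_{0\le\alpha\le B}\left\{\alpha+\frac1{\sqrt D}\int_\alpha^B\sqrt{\log\mathcal N_2\Bigl(\frac{\epsilon}{4G},\mathcal G,D\Bigr)}\,d\epsilon\right\}
+G\omega\sqrt{\frac\kappa D}\,\log D
+B\sqrt{\frac{\log(2/\delta)}D}.
$$

**Implications.** We omit the confidence term in (2)–(4). For a shared orthonormal projection, $\mathcal G$ has one element. For QPs the theorem then gives

$$
\Gamma\lesssim G\sqrt{\frac{K(K+\log D)\log(N+1)+K\log(M+2)}{D}}\;\log D. \tag{2}
$$

Hence $\tilde O(G^2K^2/\epsilon^2)$ instances suffice for $\Gamma\le\epsilon$.

Next, let $z(\pi)=\phi(V_L\cdots\phi(V_1e(\pi)))$. Here $\phi$ is the ReLU, $e(\pi)$ is any fixed encoding of norm at most one, and each $V_l$ has $h$ rows and $\|V_l\|\le1$. With a linear output layer satisfying $\|U\|\le1$,

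$$
\Gamma\lesssim G\sqrt{\frac{L^3h^2+hK\kappa}{D}}\;\log D. \tag{3}
$$

If the encoding lists all QP data, this network has more than $hN(N+M)$ weights, yet $N$ and $M$ enter (3) only through $G$ and logarithms. The normalization of the layers is reflected in $R$, and hence in $G$.

Finally, suppose $\omega=0$ and $g_\theta(\pi)$ is $\beta$-Lipschitz, in spectral norm, in a parameter $\theta$ in the unit ball of $\mathbb R^W$. Then

$$
\Gamma\lesssim B\sqrt{\frac{W\log(2+G\beta/B)}{D}}. \tag{4}
$$

This removes the factors $NK$ and $\log D$ under the square root in the corresponding rate of [1]. Appendix A.4 derives (3) and (4), and shows that $\beta$ is independent of $N$ and $M$ for the graph neural network of [1].

When the Hessian does not vary, $N$ disappears from (2) and the dependence on $K$ improves. The proof is in Appendix B.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, all constraints are linear, all instances have the same Hessian $Q\succeq\sigma_QI$ with $\sigma_Q>0$, and $\mathcal F$ consists of constant maps. With probability at least $1-\delta$,*

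$$
\Gamma\lesssim\frac{(c_0+\Lambda)^2}{\sigma_Q}\sqrt{\frac{K\log(M+2)}D}\,\log D+B\sqrt{\frac{\log(2/\delta)}D}.
$$

The following lower bounds are proved in Appendix C.

**Theorem 4.5.** *Let $K,t\ge1$ and $r\ge2$ be integers. For each row below, there are a distribution and a class of shared orthonormal projections that satisfy Assumption 4.1 with universal constants and have the stated expected gap.*

| | Instances | $N$ | $M$ | Sample size | $\mathbb E\,\Gamma\gtrsim$ |
|---|---|---|---|---|---|
| (a) | diagonal Hessians | $K(2^r+1)$ | $0$ | $D\ge Kr$ | $\sqrt{Kr/D}$ |
| (b) | $Q=I$, linear constraints | $K(4r+1)$ | $2^{r-1}$ | $D\ge Kr$ | $\sqrt{Kr/D}$ |
| (c) | $Q=I$, quadratic constraints | $K(4r2^t+1)$ | $2^{r-1}$ | $D\ge Krt$ | $\sqrt{Krt/D}$ |
| (d) | LPs, with $K=(4r)^t$ | $K+K^2$ | $(2+t2^r)K+1$ | $D\ge K^3$ | $10^{-t}K/\sqrt D$ |

*For every integer $h\ge1$, the same holds for a class (1) with $|\mathcal G|=1$ and $\omega^2=hK$. In that case $N$ and the threshold on $D$ are multiplied by $h$, and the lower bound is multiplied by $\sqrt h$.*

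Rows (a) and (b) show that $\sqrt{\log N}$ and $\sqrt{\log M}$ are separately necessary for QPs. Row (b) also matches Theorem 4.4 up to $\log D$. For $r\ge K$ and $t\ge\log_2(Kr)$, row (c) matches Theorem 4.3 up to $\log^{3/2}D$.

For fixed $t$, row (d) matches Theorem 4.3 up to $\log D$. For $r=t$, it has $N,M\le(K+1)^2$ and gives $K^{1-o(1)}/\sqrt D$. Thus the exponent of $K$ in (2) cannot be lowered, even for problems of polynomial size.

**Comparison with existing work.** The main theorem of [1] asserts, with probability at least $1-\delta$, that

$$
\Gamma\le C(\varPi)\epsilon+\sqrt{\frac{8B^2\log\mathcal N(\epsilon,\mathcal F,D)}D}+\sqrt{\frac{2B^2\log(2/\delta)}D}, \tag{5}
$$

where $\mathcal N$ uses the maximum over sample points and matrix entries. It assumes bounded values, $Q\succeq\sigma_QI$, bounded $\|Q\|_1$ and $\|c\|_1$, and projections with entries in $[-1,1]$ and $\sigma_{\min}\ge\sigma_P$. Its proof bounds the gradient of $u$ in $P$ without the term that contains the multiplier. The omission affects the statement itself.

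**Proposition 4.6.** *There is an example with $N=M=2$ and $K=1$ that satisfies these assumptions and has $\mathcal N(\epsilon,\mathcal F,D)\le1+4/\epsilon$, but $\Gamma\ge1/4$ almost surely for every $D$. Consequently, (5) fails for every finite $C(\varPi)$.*

Appendix D gives the example. It satisfies all of Assumption 4.1 except the multiplier bound, so that bound cannot simply be dropped.

Theorem 4.3 contains a corrected form of (5). Take $\omega=0$ and $\mathcal G=\mathcal F/\sqrt{NK}$, so that $\mathcal N_2(\epsilon,\mathcal G,D)\le\mathcal N(\epsilon,\mathcal F,D)$. The choice $\alpha=\min\{4G\epsilon,B\}$ gives (5) up to a universal factor, with $G$ in place of $C(\varPi)$. By Proposition 4.2, this holds under the assumptions of [1] at every positive tolerance, and at zero tolerance if the origin has uniform slack.

The pseudo-dimension bounds of [2, 4] need no multiplier bound and remain preferable when $G/B$ is very large. For bounded $G/B$, (2) replaces their factor $N$ by logarithms. Some conditioning is needed for such a gain, since the $\Omega(NK)$ lower bound of [2] also holds for the fat-shattering dimension at a constant scale.

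## 5 Conclusion

We showed that the sample size needed to learn projections of well-conditioned quadratic programs grows only logarithmically with the problem size, and that this growth is unavoidable. Two questions remain open. For QPs with linear constraints, we do not know whether $K^2\log N$ in (2) can be replaced by $K^2+K\log N$. Also, row (d) of Theorem 4.5 uses LPs. For varying Hessians with a constant condition number and constant slack, our results place the exponent of $K$ in the gap only between $1/2$ and $1$.

## Appendix A. Proof of Theorem 4.3 and related results

We use two standard tools.

**Chaining** [15, 21]. Consider a class of functions with values in $[-B,B]$. Suppose that on every sample it splits into at most $e^{\mathcal E(\epsilon)}$ sets of rms diameter at most $\epsilon$. Dudley's bound, symmetrization, and McDiarmid's inequality show that, with probability at least $1-\delta$, its uniform gap is at most

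$$
C\inf_{0\le\alpha\le B}\Bigl\{\alpha+D^{-1/2}\int_\alpha^B\sqrt{\mathcal E(\epsilon)}\,d\epsilon\Bigr\}+CB\sqrt{\log(2/\delta)/D}. \tag{6}
$$

**Dual Sudakov inequality** [20, Section 3.3]. Let $\nu$ be a seminorm on a Euclidean space and let $X$ be a standard Gaussian vector. A ball of radius $\omega$ splits into at most $\exp(C\omega^2\,\mathbb E\nu(X)^2/\eta^2)$ sets of $\nu$-diameter at most $\eta$.

### A.1 Proof of Theorem 4.3

Let $\mathcal S(\pi)$ consist of the nonzero matrices among $Q,S_1,\dots,S_M$, each divided by its norm. Let $\mathcal A(\pi)$ consist of the nonzero vectors among $c,a_1,\dots,a_M$, likewise normalized. With empty maxima equal to zero, define the pseudo-metric

$$
\rho_\pi(P,P')=\max\Bigl\{\tfrac12\max_{S\in\mathcal S(\pi)}\|P^\top SP-P'^\top SP'\|,\ \max_{a\in\mathcal A(\pi)}\|(P-P')^\top a\|\Bigr\}.
$$

If $\|P\|,\|P'\|\le1$, then $\rho_\pi(P,P')\le\|P-P'\|$.

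Fix a sample and $\epsilon\in(0,B]$, and put $\eta=\epsilon/(4G)\le1$. Choose a minimal $\eta$-cover of $\mathcal G$. For each center $\tilde g$, Lemma A.3 below partitions $\mathcal U$ into at most $\exp(C\omega^2\kappa/\eta^2)$ cells, within each of which

$$
\operatorname{rms}_d\rho_{\pi_d}\bigl(U\tilde g(\pi_d),U'\tilde g(\pi_d)\bigr)\le2\eta.
$$

Label each $f=Ug\in\mathcal F$ by a center $\tilde g$ within $\eta$ of $g$ and by the cell containing $U$. Suppose $f=Ug$ and $f'=U'g'$ have the same label. The triangle inequality along $Ug,\ U\tilde g,\ U'\tilde g,\ U'g'$ gives

$$
\operatorname{rms}_d\rho_{\pi_d}\bigl(f(\pi_d),f'(\pi_d)\bigr)\le\eta+2\eta+\eta.
$$

By Lemma A.1, the values of $f$ and $f'$ are within $4G\eta=\epsilon$ in rms. That lemma is applied only to $f$ and $f'$, so the intermediate maps need not satisfy Assumption 4.1. We may therefore use (6) with

$$
\mathcal E(\epsilon)=\log\mathcal N_2\bigl(\epsilon/(4G),\mathcal G,D\bigr)+CG^2\omega^2\kappa/\epsilon^2.
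$$

Given $\alpha$, evaluate (6) at $\alpha'=\max\{\alpha,B/\sqrt D\}$. Split the square root and use $\int_{\alpha'}^Bd\epsilon/\epsilon\le\frac12\log D$. The extra $B/\sqrt D$ is absorbed by the confidence term. ∎

### A.2 Stability of the projected value

**Lemma A.1.** *If $P=f(\pi)$ and $P'=f'(\pi)$ with $f,f'\in\mathcal F$, then $|u(P,\pi)-u(P',\pi)|\le G\rho_\pi(P,P')$.*

*Proof.* Take a multiplier $\lambda$ for $P$ and a minimizer $y'$ for $P'$ as in Assumption 4.1. Then $u(P,\pi)\le\mathcal L_P(y',\lambda)$. Feasibility of $y'$ for $P'$ gives $\mathcal L_{P'}(y',\lambda)\le u(P',\pi)$. Hence

$$
u(P,\pi)-u(P',\pi)\le\mathcal L_P(y',\lambda)-\mathcal L_{P'}(y',\lambda).
$$

The quadratic terms on the right contribute at most $(Q_0+\Lambda S_0)R^2\rho_\pi(P,P')$. The linear terms contribute at most $(c_0+\Lambda)R\rho_\pi(P,P')$. Exchanging $P$ and $P'$ completes the proof. ∎

*Proof of Proposition 4.2.* Minimizers exist by strong convexity. In both cases an optimal $x=Py$ satisfies $\frac{\sigma_Q}2\|x\|^2-c_0\|x\|\le B$. Solving for $\|x\|$ and using $\|y\|\le\|x\|/\sigma_P$ gives $R$.

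If a point $\bar y$ has slack at least $\tau$ in every constraint, Slater's theorem provides a multiplier. The inequality $u\le\mathcal L_P(\bar y,\lambda)$ then yields

$$
\|\lambda\|_1\le\bigl(q(P\bar y)-u\bigr)/\tau. \tag{7}
$$

For (a), take $\bar y=0$. For (b), take a minimizer of the unrelaxed projected problem, and note that the relaxed value lies in $[-c_0^2/(2\sigma_Q),B]$. ∎

### A.3 Covering the output layer

The next lemma uses the fact that the quadratic forms of interest are bounded by a constant even when $\omega$ is large. This gives entropy proportional to $\omega^2$ instead of $\omega^4$.

**Lemma A.2.** *Let $E_1,\dots,E_n$ be symmetric $k\times k$ matrices with $0\preceq E_i\preceq I$. Let $\mathcal X$ be a set of vectors with $\|x\|\le\omega$ and $x^\top E_ix\le4$ for all $i$. For $\epsilon\in(0,1]$, the set $\mathcal X$ splits into at most*

$$
(2n+1)^{20\omega^2\log(k+1)/\epsilon^2}
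$$

*cells, on each of which every form $x^\top E_ix$ varies by at most $2\epsilon$.*

*Proof.* Assume $\omega>0$. Append a coordinate to $x$ so that $\|x\|=\omega$, and extend each $E_i$ by zeros. For a symmetric matrix $Y$, define

$$
p_i=x^\top E_ix,\qquad
\hat p_i=\omega^2\frac{\operatorname{tr}(E_ie^Y)}{\operatorname{tr}e^Y},\qquad
\Phi(Y)=\omega^2\log\operatorname{tr}e^Y-x^\top Yx.
$$

We have $\Phi\ge0$, because $\log\operatorname{tr}e^Y\ge\lambda_{\max}(Y)$. Also, $\Phi(0)=\omega^2\log(k+1)$.

Start from $Y=0$. While some $i$ has $|p_i-\hat p_i|>\epsilon$, take the first such $i$ and add $s\mu E_i$ to $Y$, where $s=\operatorname{sign}(p_i-\hat p_i)$ and $\mu=\epsilon/10$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y,Z$. Moreover, $e^{s\mu E_i}\preceq I+(s\mu+\mu^2)E_i$. One update therefore changes $\Phi$ by at most

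$$
(s\mu+\mu^2)\hat p_i-s\mu p_i
\le-\mu|p_i-\hat p_i|+\mu^2\bigl(4+|p_i-\hat p_i|\bigr)
\le-\epsilon^2/20.
$$

The procedure stops after at most $T=\lfloor20\omega^2\log(k+1)/\epsilon^2\rfloor$ updates.

Label $x$ by its sequence of pairs $(i,s)$. There are at most $(2n+1)^T$ labels. A label determines the final $Y$, and hence numbers $\hat p_i$ that are within $\epsilon$ of $p_i$ for all $i$. ∎

**Lemma A.3.** *Fix instances $\pi_1,\dots,\pi_D$, matrices $g_d\in\mathbb R^{H\times K}$ with $\|g_d\|\le1$, and $\eta\in(0,1]$. Then $\mathcal U$ splits into at most $\exp(C\omega^2\kappa/\eta^2)$ cells, within each of which $\operatorname{rms}_d\rho_{\pi_d}(Ug_d,U'g_d)\le2\eta$.*

*Proof.* Write $\Delta=U-U_0$ and $\Delta'=U'-U_0$. Define the seminorm

$$
\nu_d(X)=\max\Bigl\{\max_{S\in\mathcal S(\pi_d)}\|g_d^\top U_0^\top SXg_d\|,\ \max_{a\in\mathcal A(\pi_d)}\|g_d^\top X^\top a\|\Bigr\}.
$$

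Expanding $U^\top SU$ around $U_0$ gives

$$
\rho_{\pi_d}(Ug_d,U'g_d)\le\nu_d(\Delta-\Delta')+\tfrac12\max_{S\in\mathcal S(\pi_d)}\bigl\|g_d^\top(\Delta^\top S\Delta-\Delta'^\top S\Delta')g_d\bigr\|. \tag{8}
$$

*The first term.* Let $X$ be a standard Gaussian $N\times H$ matrix. The quantity $\nu_d(X)$ is a maximum of at most $2M+2$ functions, each $1$-Lipschitz in the Frobenius norm. Each has the form $\|T_1XT_2\|$ with contractions $T_1,T_2$ of rank at most $K$. By rotation invariance, its mean is at most the expected norm of a $K\times K$ Gaussian matrix, which is at most $2\sqrt K$ [22].

Gaussian concentration bounds the mean of the maximum by $2\sqrt K+\sqrt{2\log(2M+2)}$. The Gaussian Poincaré inequality bounds its variance by one. Thus

$$
\mathbb E\nu_d(X)^2\lesssim K+\log(M+2).
$$

Apply the dual Sudakov inequality to the seminorm $\operatorname{rms}_d\nu_d$. It gives at most $\exp(C\omega^2(K+\log(M+2))/\eta^2)$ cells on which the first term of (8) has rms at most $\eta$.

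*The second term.* This term vanishes if $J=0$. Otherwise, choose a $1/4$-net of the unit sphere of $\mathbb R^K$ with at most $9^K$ points. Every symmetric $T$ satisfies $\|T\|\le2\max_y|y^\top Ty|$, with the maximum taken over the net [22].

For each $d$, each $S\in\mathcal S(\pi_d)$, and each net point $y$, consider the quadratic form

$$
\Delta\longmapsto(\Delta g_dy)^\top S(\Delta g_dy)
$$

on $\mathbb R^{NH}$. It lies between $0$ and $\|\Delta\|_F^2$, so its matrix lies between $0$ and $I$. On $\mathcal U-U_0$ it is at most $\|\Delta\|^2\le4$. There are at most $DJ9^K$ such forms. Lemma A.2 with $\epsilon=\eta/2$ gives at most

$$
\exp\bigl(C\omega^2(K+\log(DJ))\log(NH+1)/\eta^2\bigr)
$$

cells on which every form varies by at most $\eta$. On these cells the second term of (8) is at most $\eta$ for every $d$.

The common refinement of the two partitions proves the lemma. ∎

### A.4 Neural network classes

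*Fully connected networks.* Since $\|(z-z')\otimes I_K\|=\|z-z'\|$, it suffices to cover the maps $z$. Suppose that the first $l-1$ weight matrices have been replaced by representatives. They produce inputs $\tilde z_d$ of norm at most one for layer $l$.

The seminorm $X\mapsto\operatorname{rms}_d\|X\tilde z_d\|$ has Gaussian second moment at most $h$, and $\|V_l\|_F\le\sqrt h$. By the dual Sudakov inequality, the admissible $V_l$ split into at most $\exp(Ch^2L^2/\epsilon^2)$ cells of diameter $\epsilon/L$. Choose an admissible representative from each cell. All layers are $1$-Lipschitz, so the errors add, and $\log\mathcal N_2(\epsilon,\mathcal G,D)\le CL^3h^2/\epsilon^2$. Taking $U_0=0$, $\omega^2=hK$, and $\alpha=B/\sqrt D$ gives (3).

*Lipschitz parameterizations.* A volume argument gives $\log\mathcal N_2(\epsilon,\mathcal G,D)\le W\log(1+2\beta/\epsilon)$. For $a>0$, Jensen's inequality gives

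$$
\frac1B\int_0^B\sqrt{\log(1+a/\epsilon)}\,d\epsilon\le\sqrt{1+\log(1+a/B)}.
$$

Taking $\alpha=0$ and $a=8G\beta$ proves (4).

*Graph neural networks.* Fix the architecture of [1], and bound its weights and the entries of the QP data. Each layer combines shared linear maps, neighborhood averages with bounded coefficients, and a Lipschitz activation. Averaging does not increase the maximum norm over nodes.

Induction over layers therefore shows that each output row has norm at most $\beta_0$ and is $\beta_1$-Lipschitz in $\theta$, with $\beta_0,\beta_1$ independent of $N$ and $M$. Dividing the output by $\beta_0\sqrt N$ gives $\|g_\theta(\pi)\|\le1$ and $\beta=\beta_1/\beta_0$. For full-rank outputs, the final QR step preserves the column space and can be omitted. Thus (4) applies, with $R$ measured for this normalized output.

## Appendix B. Proof of Theorem 4.4

Let $\Pi_P$ be the orthogonal projector onto the column space of $Q^{1/2}P$, so that $\|\Pi_P\|_F\le\sqrt K$. With $\zeta=Q^{-1/2}(c+\sum_m\lambda_ma_m)$, completing the square gives

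$$
\inf_y\mathcal L_P(y,\lambda)=-\tfrac12\zeta^\top\Pi_P\zeta-b^\top\lambda.
$$

Take a multiplier $\lambda$ for $P$ with $\|\lambda\|_1\le\Lambda$, and use weak duality for $P'$. Then

$$
u(P,\pi)-u(P',\pi)\le\tfrac12\bigl|\zeta^\top(\Pi_P-\Pi_{P'})\zeta\bigr|\le\frac{(c_0+\Lambda)^2}{2\sigma_Q}\,\nu_\pi(\Pi_P-\Pi_{P'}),
$$

where

$$
\nu_\pi(X)=\sigma_Q\max_{a,a'\in\mathcal A(\pi)}\bigl|a^\top Q^{-1/2}XQ^{-1/2}a'\bigr|.
$$

The same bound holds with $P$ and $P'$ exchanged.

The seminorm $\nu_\pi$ is the maximum absolute value of at most $(M+1)^2$ linear functionals of norm at most one. Its Gaussian second moment is therefore at most $C\log(M+2)$. The dual Sudakov inequality for $\operatorname{rms}_d\nu_{\pi_d}$ gives

$$
\mathcal E(\epsilon)\le C\,\frac{(c_0+\Lambda)^4}{\sigma_Q^2}\cdot\frac{K\log(M+2)}{\epsilon^2}.
$$

Apply (6) with $\alpha=B/\sqrt D$. ∎

## Appendix C. Proof of Theorem 4.5

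### C.1 Shattering and a code

Call instances $\pi^1,\dots,\pi^n$ *$\gamma$-shattered* if there are thresholds $\theta_i$ and maps $f_s\in\mathcal F$, for $s\in\{\pm1\}^n$, such that $s_i(u(f_s(\pi^i),\pi^i)-\theta_i)\ge\gamma/2$ for all $s$ and $i$.

**Lemma C.1.** *For the uniform distribution on $n\ge2$ instances that are $\gamma$-shattered, and for $D\ge n$, we have $\mathbb E\,\Gamma\ge\frac\gamma7\sqrt{n/D}$.*

*Proof.* Let $X_i$ be the number of occurrences of $\pi^i$ in the sample minus $D/n$. Choose $s$ with $s_iX_i=|X_i|$. Subtracting the signed gaps of $f_s$ and $f_{-s}$ gives $2\Gamma\ge\gamma\sum_i|X_i|/D$.

Each $X_i$ is a centered binomial variable with variance $v\ge D/(2n)\ge1/2$. Its fourth moment is at most $v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|X_i|\ge v^{3/2}/(\mathbb EX_i^4)^{1/2}\ge\sqrt{D/(10n)}$, and the claim follows. ∎

Let $\ell=4r$. There is a binary linear code of length $\ell$, dimension $r$, and distance at least $\ell/5$. Indeed, a random linear map sends some nonzero message to a word of weight at most $\ell/5$ with probability at most $2^r2^{(h_2(1/5)-1)\ell}<1$. Here the binary entropy satisfies $h_2(1/5)<3/4$.

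Put the code in systematic form and write its symbols as signs. The codeword $w(s)\in\{\pm1\}^\ell$ then begins with its message $s\in\{\pm1\}^r$.

### C.2 Rows (a), (b), and (c)

Split the coordinates into $K$ equal blocks. Block $k$ has a distinguished basis vector $e_k$. Column $k$ of $P$ is $(e_k+z_k)/\sqrt2$, where $z_k$ is a unit vector on the other coordinates of the block. The columns are orthonormal and can be chosen independently.

An instance associated with block $k$ has $c=-\sqrt2e_k$, so that $c^\top Py=-y_k$. All instances below satisfy $I\preceq Q\preceq2I$, $\|S_m\|\le1$, $\|a_m\|\le1$, and $b_m\ge1/5$. Proposition 4.2(a) with $B=1$ therefore verifies Assumption 4.1 for every orthonormal $P$.

**(a)** Index the other basis vectors of block $k$ as $e_{k,s}$, for $s\in\{\pm1\}^r$. Store a message $s$ by setting $z_k=e_{k,s}$. For $j\in[r]$, instance $(k,j)$ is unconstrained and has

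$$
Q=I+\sum_{s':\,s'_j=1}e_{k,s'}e_{k,s'}^\top.
$$

The matrix $P^\top QP$ is diagonal. Its $k$th entry is $1$ if $s_j=-1$ and $3/2$ if $s_j=1$. The corresponding values are $-1/2$ and $-1/3$. Thus $Kr$ instances are $1/6$-shattered.

**(b)** Let $Q=I$. Store $s$ by setting $z_k=w(s)/\sqrt\ell$, and call the resulting column $p_k(s)$. Distinct messages satisfy $p_k(s)^\top p_k(s')\le4/5$. Instance $(k,j)$ has the constraints

$$
p_k(s')^\top x\le4/5\qquad\text{for all }s'\text{ with }s'_j=1.
$$

The projected objective is $\frac12\|y\|^2-y_k$. If $s_j=-1$, its unconstrained minimizer is feasible and the value is $-1/2$. If $s_j=1$, the constraint with $s'=s$ forces $y_k\le4/5$, so the value is at least $-1/2+1/50$. Thus $Kr$ instances are $1/50$-shattered.

**(c)** Let $Q=I$. Index the other basis vectors of block $k$ as $e_{k,i,v}$, for $i\in[\ell]$ and $v\in\{\pm1\}^t$. Store $t$ messages $s^1,\dots,s^t$ by setting

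$$
z_k=\ell^{-1/2}\sum_{i=1}^\ell e_{k,\,i,\,(w(s^1)_i,\dots,w(s^t)_i)}.
$$

For $a\in[t]$, let $S_{k,a,s'}$ be the diagonal projector onto the coordinates $(k,i,v)$ with $v_a=w(s')_i$. Then $z_k^\top S_{k,a,s'}z_k$ is the fraction of positions where $w(s^a)$ and $w(s')$ agree. This fraction is $1$ if $s'=s^a$ and at most $4/5$ otherwise. Instance $(k,a,j)$ has the constraints

$$
\tfrac12x^\top S_{k,a,s'}x\le1/5\qquad\text{for all }s'\text{ with }s'_j=1.
$$

At $x=Py$, the left side equals $y_k^2/4$ times the fraction above. If $s^a_j=-1$, the unconstrained minimizer is feasible and the value is $-1/2$. Otherwise $y_k\le\sqrt{4/5}<9/10$, and the value is at least $-1/2+1/200$. Thus $Krt$ instances are $1/200$-shattered.

Lemma C.1 now gives the first three rows.

### C.3 Row (d)

*A decoding polytope.* Index $K=\ell^t$ coordinates by the grid $[\ell]^t$. A *tensor codeword* is a sign array whose restriction to every axis-parallel line is a codeword. Since the code is linear and systematic, every sign pattern on $[r]^t$ extends uniquely to a tensor codeword.

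Let $\mathcal Y$ be the set of $v\in[-1,1]^K$ satisfying

$$
\frac1\ell\sum_{i\in I}(1-w_iv_i)\ge\frac15(1-w_jv_j) \tag{9}
$$

for every axis-parallel line $I$, every $j\in I$, and every codeword $w$ placed on $I$. There are $tK2^r$ such inequalities. Each can be written as $a^\top v\le4/5$ with $\|a\|\le\ell^{-1/2}+1/5\le1$. By the distance of the code, all tensor codewords belong to $\mathcal Y$.

Let $w$ be a tensor codeword and $v\in\mathcal Y$. By (9), averaging the array $(1-w_iv_i)_i$ along any one axis gives an array that is pointwise at least one fifth of the original. Averaging preserves pointwise inequalities. Doing so along all $t$ axes gives, for every $j$,

$$
1-\frac{w^\top v}K\ge5^{-t}(1-w_jv_j)=5^{-t}|v_j-w_j|.
$$

It follows that

$$
\min_{v\in\mathcal Y}\Bigl\{-\frac{w^\top v}K+5^{-t}v_j\Bigr\}=-1+5^{-t}w_j, \tag{10}
$$

with the minimum attained at $v=w$.

*The projections.* A pattern of $n_0=K^2r^t$ signs specifies tensor codewords $w^1,\dots,w^{K^2}$. Given masks $\xi^i\in\{\pm1\}^K$, let $Z$ be the $K^2\times K$ matrix whose rows are the entrywise products $\xi^i\circ w^i$. Set

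$$
P=\begin{pmatrix}I_K\\ Z/K\end{pmatrix}.
$$

For a fixed pattern and independent uniform masks, $Z$ has independent sign entries. Hence $\mathbb E\|Z^\top Z-K^2I\|_F^2\le K^4$. By Markov's inequality, with probability at least $1/2$ we have $\|Z\|^2\le3K^2$ and so $\|P\|\le2$.

We can therefore fix masks for which at least half of the patterns satisfy $\|P\|\le2$. Let $\mathcal F$ consist of orthonormal bases of the column spaces of these matrices.

*The instances.* Write $x=(x',x'')\in\mathbb R^K\times\mathbb R^{K^2}$. For $i\in[K^2]$ and $j\in[r]^t$, instance $(i,j)$ is

$$
\min\ 5^{-t}\xi^i_jx'_j-x''_i
\quad\text{s.t.}\quad
\sqrt K\,\xi^i\circ x'\in\mathcal Y,\qquad x''_i\le1.
$$

Substitute $x=Py$ and $v=\sqrt K\,\xi^i\circ y$. Then $x''_i=K^{-3/2}(w^i)^\top v$, so the last constraint is redundant. By (10), the projected value is

$$
K^{-1/2}\bigl(-1+5^{-t}w^i_j\bigr). \tag{11}
$$

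Every feasible projected point has $\|y\|\le1$ and hence $\|x\|\le2$. Thus $R=2$ is valid after orthonormalization. Dividing the inequalities of $\mathcal Y$ by $\sqrt K$ gives rows of norm at most one and right-hand sides at least $4/(5\sqrt K)$. Equations (7) and (11), with $\bar y=0$, give $\|\lambda\|_1\le3/2$. Also, $\|c\|\le\sqrt2$. This verifies Assumption 4.1.

The number $n_0$ is even, and at least $2^{n_0-1}>\sum_{i<n_0/2}\binom{n_0}i$ patterns are retained. By the Sauer–Shelah lemma, they realize all sign patterns on some $n_0/2$ positions. By (11), the corresponding $K^3/(2\cdot4^t)$ instances are $\gamma$-shattered with $\gamma=2\cdot5^{-t}/\sqrt K$. Lemma C.1 gives

$$
\mathbb E\,\Gamma\ge\frac{10^{-t}K}{5\sqrt D}.
$$

### C.4 Instance-dependent projections

Take $h$ copies of any construction on disjoint sets of variables. Extend each Hessian to the other copies by the identity in (a)–(c) and by zero in (d). Let $U$ be block diagonal, with $h$ independently chosen projections from the construction. Let $g(\pi)\in\mathbb R^{hK\times K}$ select the copy that supports the cost vector of $\pi$.

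Then $\|U\|=1$ and $\|U\|_F^2=hK$, so (1) holds with $U_0=0$. The projected problems are unchanged, and the number of shattered instances is multiplied by $h$. Lemma C.1 completes the proof. ∎

## Appendix D. Proof of Proposition 4.6

Let $b$ be uniform on $[1,2]$, and let $\pi_b$ be the problem

$$
\min_{x\in\mathbb R^2}\ \tfrac12\|x\|^2-x_1\quad\text{s.t.}\quad x_2\le0,\quad x_1\le b.
$$

For $\theta\in(0,1]$, set $f_\theta(\pi_b)=(1,s)^\top$ with $s=\theta^2\sin(b/\theta)$. The entries lie in $[-1,1]$, and we may take $\sigma_Q=\sigma_P=1$. Since $|\partial s/\partial\theta|\le4$, the covering number is at most $1+4/\epsilon$.

If $s>0$, the first constraint forces $y\le0$ and the value is $0$. If $s\le0$, the unconstrained minimizer $y=1/(1+s^2)$ is feasible and the value is $-1/(2+2s^2)$. All values lie in $[-1/2,0]$. As $\theta\to0$, the probability that $s\le0$ tends to $1/2$, so the expected value tends to $-1/4$.

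The sampled numbers $b_1,\dots,b_D$ are almost surely linearly independent over the rationals. By Kronecker's theorem, there are then arbitrarily large $T$ with $\sin(b_dT)>0$ for every $d$. For $\theta=1/T$, the empirical value is zero. Hence $\Gamma\ge1/4$ almost surely.

For any finite $C(\varPi)$, choose $\epsilon$ with $C(\varPi)\epsilon<1/8$ and let $D\to\infty$. The right side of (5) falls below $1/4$, which contradicts (5). ∎
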